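# On $1/f^\alpha$ power laws in neurons of arbitrary shape: power spectral densities of the soma potential, soma current and current-dipole moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Pettersen, Lindén, Tetzlaff and Einevoll showed that a ball and stick neuron filters distributed noise with high-frequency exponents $1/2$, $3/2$ and $2$ for the soma current, current-dipole moment and soma potential. We determine what linear cable theory allows for other shapes. We assume a lumped soma, finite extent, area and volume, an input density between two positive constants, and a coherence bounded away from one.

The three exponents persist on every finite, piecewise smooth tree with non-vanishing diameters, the dipole moment being taken as a vector. For piecewise continuous input densities we find the amplitudes. If the diameters are merely measurable and lie between positive constants, the somatic exponents persist, while the dipole spectrum is comparable to a modulus of smoothness of the shape. For trees of straight cylinders with uniformly non-degenerate junctions, the vector dipole obeys the $3/2$ law exactly when the $5/2$ powers of the diameters have a finite sum.

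Finally, allowing infinitely many branches, we characterize up to constant factors all high-frequency spectra that can occur jointly for the soma current, one non-vanishing dipole component and the soma potential. The possible exponents form exactly the set $[0,1]\times[1,2]\times\{2\}$.

## Popular summary

A neuron made of a sphere and a straight cable turns white noise into power-law noise with half-integer exponents. Real neurons taper, bend and branch. We show that finitely many such features leave the exponents intact, while roughness or branching on ever finer scales can change the exponent of the cell's contribution to the EEG. We also find the full range of high-frequency spectra that shape alone can produce within the model. The sphere and cable sit at the center of a square of possible exponents.

## I. Introduction

Power spectral densities (PSDs) of neural recordings often decay roughly as $1/f^\alpha$. Building on Rall's model [1] and on cable theory with distributed noise [2], Pettersen et al. [3] traced such laws to dendritic filtering. For a uniform straight stick attached to a soma they obtained

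$$(\alpha^I,\alpha^p,\alpha^V)=(1/2,\;3/2,\;2) \tag{1}$$

for the soma current, the current-dipole moment and the soma potential. Their derivation uses the closed-form solution of that model. Reconstructed cells have been studied numerically [3–6], which leaves open whether Eq. (1) holds for other shapes and what can replace it.

Parts of the somatic problem are classical. An unbranched cable is a Krein string [7], and its input impedance is a Weyl function. The asymptotics of such functions, including general exponents for singular strings, go back to Kac, Kasahara and Bennewitz (see [8]). Their imaginary parts are estimated in [9], and fractal resistor-capacitor trees also have anomalous impedances [10]. These results concern a measurement at one point, whereas the dipole moment depends on the whole cell and its placement in space. Ends, bends and branch points are known to matter for polarization by applied fields [11], and terminations and bifurcations for axonal dipoles [12].

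Here we extend Eq. (1), with amplitudes, to regular finite trees (Theorem 1). We then give necessary and sufficient conditions for the dipole law in two classes of irregular morphologies (Theorems 2 and 3). Our most general result, Theorem 4, identifies all possible high-frequency spectra up to constant factors. To our knowledge the dipole results and this joint classification are new.

The Models section derives a variational formula for the PSDs and carries out the longer calculations. The theorems follow in Results, and their scope is considered in the Discussion.

## II. Models

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Unless a range is given, these relations refer to large $\omega=2\pi f$. The imaginary unit is $j$. Units are chosen so that the inner resistivity $R_i$ and the specific capacitance $C_m$ equal one. To restore them, replace $\omega$ by $R_iC_m\omega$ and multiply $H^V$ by $R_i^2$.

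### A. Cable equation for dendritic trees

A *neuron* consists of a point soma $o$ with area $A_s>0$ and a non-empty, finite or infinite sequence of branches. Each branch is a compact interval with arc length $x$, attached at one end to $o$ or to a point of an earlier branch. It has a measurable diameter $d(x)>0$, cross-section $a=\pi d^2/4$, and finite resistance $\int dx/a$. The *resistance coordinate* $y$ is defined by $dy=dx/a$.

The position $\vec r\in\mathbb R^3$ is bounded, agrees at attachment points, and is Lipschitz on each branch with $|\vec r\,'|=1$ almost everywhere. The area measure is $dm=\pi d\,dx+A_s\delta_o$. Both the total area and the volume $\int a\,dx$ are finite. The norm $\|\cdot\|$ is that of $L^2(m)$, and a subscript $\mathrm d$ restricts a norm or integral to the dendrites.

Put
$$E(u,\varphi)=\int a\,u'\varphi'\,dx,\qquad E(u)=E(u,\bar u).$$
The domain $\mathcal D$ consists of the $u\in L^2(m)$ that are absolutely continuous on each branch, agree at attachment points (including $o$), and have $E(u)<\infty$. The form is closed, because convergence in the form norm is uniform on each branch. It is densely defined, because functions on the first branches can be continued as constants along the remaining ones, whose area is small.

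Let $L\ge0$ be the associated self-adjoint operator. On the *segments* between vertices, $Lu=-(au')'/(\pi d)$. At non-somatic vertices, Kirchhoff's law and the sealed-end condition apply. Since $1\in\mathcal D$, we have $\int Lu\,dm=0$. This bounds $Lu(o)$ by the dendritic values, so
$$\|Lu\|\asymp\|Lu\|_{\mathrm d}. \tag{2}$$

### B. Transfer functions for spatially distributed input

The membrane admittance per area is $j\omega+g(x,\omega)$, where $g$ is measurable, may be complex, and satisfies $|g|\le g_0$. This includes non-uniform leak conductances. We take $\omega>2g_0$ and put
$$B(u,\varphi)=E(u,\varphi)+\int(j\omega+g)u\varphi\,dm.$$

Consider the net outward membrane current, input included, integrated against a real weight $\xi\in L^2(m)$. By the symmetry of the Green function, its response to a unit input at $x$ is the value at $x$ of
$$T_\xi=(L+j\omega+g)^{-1}(j\omega+g)\xi-\xi .$$
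The soma current $T_I$ corresponds to the indicator $\xi=1_o$. A dipole component $T_p$ corresponds to $\xi=z$, a Cartesian coordinate of $\vec r$. Note that $z\in\mathcal D$, since $E(z)$ is at most the volume.

For $\xi\in\mathcal D$, the function $T_\xi$ and the soma potential transfer function $T_V$ are characterized by
$$B(T_\xi,\varphi)=-E(\xi,\varphi),\qquad B(T_V,\varphi)=\varphi(o)\qquad(\varphi\in\mathcal D). \tag{3}$$
With $Y_s=A_s(j\omega+g(o,\omega))$ we also have
$$T_I=Y_sT_V-1_o. \tag{4}$$

As in [3], inputs with area density $\rho$ and pairwise coherence $c(\omega)$ give the PSD transfer function
$$H=(1-c)H_{\rm uc}+cH_{\rm c},\qquad H_{\rm uc}=\int\rho|T|^2dm,\qquad H_{\rm c}=\Big|\int\rho T\,dm\Big|^2 .$$
We split $H_{\rm uc}=H_{\rm uc,d}+H_{\rm uc,s}$ into dendritic and somatic inputs and write $\rho_s=\rho(o)$. The sum of $H^p$ over three orthogonal directions is $H^{\vec p}$. Unless stated otherwise, $\rho$ and $c$ are measurable and
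$$0<\rho_{\min}\le\rho\le\rho_{\max},\qquad 0\le c(\omega)\le c_0<1. \tag{U}$$
This corresponds to the requirement in [3] that both soma and dendrite receive uncorrelated input.

### C. A variational formula for the PSD

Let $T^0=-L(L+j\omega)^{-1}\xi$ be the transfer function for $g=0$, and let $\mu_\xi$ be the spectral measure of $\xi$ for $L$. Minimizing separately at each spectral value gives
$$F_\xi(\omega):=\|T^0\|^2=\int\frac{\lambda^2\,d\mu_\xi(\lambda)}{\lambda^2+\omega^2}
=\min_{u\in D(L)}\Big(\|\xi-u\|^2+\omega^{-2}\|Lu\|^2\Big). \tag{5}$$
The right side is a $K$-functional in the sense of interpolation theory [13, 14].

Since $(L+j\omega)(T_\xi-T^0)=-gT_\xi$, we have
$$\|T_\xi-T^0\|\le(g_0/\omega)\|T_\xi\|. \tag{6}$$
Moreover $H_{\rm c}\le H_{\rm uc}\int\rho\,dm$ by the Cauchy–Schwarz inequality. Under (U), therefore,
$$H^\xi(\omega)\asymp F_\xi(\omega)\qquad(\omega>2g_0). \tag{7}$$
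The constants depend only on those in (U) and, if $c\not\equiv0$, on $\int\rho\,dm$.

Two consequences of Eq. (5) will be needed. First, suppose that $0\neq\varphi_i\in D(L)$, and that $\varphi_i$ and $L\varphi_i$ vanish outside pairwise disjoint sets $S_i$. Write $\langle\xi,L\varphi_i\rangle=\langle\xi-u,L\varphi_i\rangle+\langle Lu,\varphi_i\rangle$, apply Cauchy–Schwarz on $S_i$, and sum over $i$. This gives
$$F_\xi(\omega)\ge\sum_i\frac{|\langle\xi,L\varphi_i\rangle|^2}{\|L\varphi_i\|^2+\omega^2\|\varphi_i\|^2}. \tag{8}$$

Second, $\int_\omega^\infty F_\xi=\int\lambda\arctan(\lambda/\omega)\,d\mu_\xi$. Hence
$$\int_0^\infty F_\xi\,d\omega=\frac\pi2E(\xi), \tag{9}$$
with the value $\infty$ if $\xi\notin\mathcal D$. For $\xi\in\mathcal D$, the inequality $\arctan t\le3t/(1+t)$ gives
$$\int_\omega^\infty F_\xi\le3\int\frac{\lambda^2\,d\mu_\xi}{\lambda+\omega}
=3\max_{u\in\mathcal D\text{ real}}\Big(2E(\xi,u)-E(u)-\omega\|u\|^2\Big). \tag{10}$$

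### D. Regular finite trees

Let the tree be finite, let $\xi\in\mathcal D$, and put $\sigma=a\xi'$. For the dipole moment, $\sigma$ is the projected cross-section. We call the data *regular* if the following hold.

1. The functions $d>0$, $\rho\ge0$ and $\sigma$ are continuous on each closed segment. Kinks and jumps are allowed and count as vertices.
2. There is a finite measure $Q$ without atoms such that, for every subinterval of a segment,
$$\lim_{h\downarrow0}\frac1h\int_{x_0}^{x_1-h}|\sigma(x+h)-\sigma(x)|^2dx=Q([x_0,x_1]).$$

Thus $Q$ is the quadratic variation of $\sigma$, regularized as in [15]. It vanishes when $\sigma$ is $C^1$ on each closed segment.

Put $\gamma=\pi d^{3/2}/2$. At a vertex $v$, orient the incident segments $e$ away from $v$ and define
$$\gamma_v=\sum_e\gamma_e(v),\qquad \bar\rho_v=\frac1{\gamma_v}\sum_e\gamma_e(v)\rho_e(v),\qquad \Delta_v=\sum_e\sigma_e(v).$$
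For constant $d$, let $q=(j\omega\pi d/a)^{1/2}$ with $\operatorname{Re}q>0$. Then
$$aq=\gamma\sqrt{j\omega},\qquad \int_0^\infty e^{-qx}\pi d\,dx=\frac{\gamma}{\sqrt{j\omega}},\qquad \int_0^\infty|e^{-qx}|^2\pi d\,dx=\frac\gamma{\sqrt{2\omega}}. \tag{11}$$
In the norm $\|u\|_\omega^2=E(u)+\omega\|u\|^2$, the form $B$ is coercive: $|B(u,\bar u)|\ge\frac23\|u\|_\omega^2$ for large $\omega$.

#### Boundary layer at the soma

Let $\psi\in\mathcal D$ satisfy $\psi(o)=1$ and $B(\psi,\varphi)=0$ whenever $\varphi(o)=0$. On each segment leaving $o$ put $\psi_0=\chi(x)e^{-qx}$, with $q$ evaluated at $o$. Here $\chi$ is a fixed smooth cutoff, equal to one near $o$ and zero near the other end. On all other segments put $\psi_0=0$.

Let $u=\psi-\psi_0$ and $W=\exp(\theta\sqrt\omega\operatorname{dist}(\cdot,o))$, with $\theta>0$ small and fixed. The difference between $B(u,W^2\bar u)$ and $B(Wu,W\bar u)$ is $O(\theta)\|Wu\|_\omega^2$. Hence
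$$\tfrac12\|Wu\|_\omega^2\le|B(u,W^2\bar u)|=|B(\psi_0,W^2\bar u)|.$$

The exponential $e^{-qx}$ solves the equation with frozen coefficients and $g=0$. After integration by parts, every remaining term on the right therefore contains $a-a(o)$, $d-d(o)$, $g/\omega$ or $\chi'$. For small $\theta$, the function $W\psi_0$ still decays exponentially on the scale $\omega^{-1/2}$, and its dendritic $\|\cdot\|_\omega$-norm is $O(\omega^{1/4})$. By continuity of $d$, the right side is $o(\omega^{1/4})\|Wu\|_\omega$.

Thus $\|Wu\|_\omega=o(\omega^{1/4})$. Since $\|1/W\|_{\rm d}=O(\omega^{-1/4})$, we obtain
$$\|u\|=o(\omega^{-1/4}),\qquad \int|u|\,dx=o(\omega^{-1/2}),\qquad \int|u'|\,dx=o(1).$$
With Eq. (11) this gives
$$\begin{gathered}
\int_{\rm d}\rho|\psi|^2dm=\frac{\bar\rho_o\gamma_o+o(1)}{\sqrt{2\omega}},\qquad
\int_{\rm d}\rho\psi\,dm=\frac{\bar\rho_o\gamma_o+o(1)}{\sqrt{j\omega}},\\
E(\xi,\psi)\to-\Delta_o,\qquad Y:=\int_{\rm d}(j\omega+g)\psi\,dm\sim\gamma_o\sqrt{j\omega}.
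\end{gathered}\tag{12}$$

By Eq. (3), $T_V$ is a multiple $Z\psi$. Taking $\varphi=1$ shows that $Z=1/(Y_s+Y)\sim1/(j\omega A_s)$. Equations (3) and (4) now give
$$T_V=Z\psi,\qquad T_I|_{\rm d}=Y_sZ\psi,\qquad T_I(o)=-YZ,\qquad T_\xi(o)=-ZE(\xi,\psi). \tag{13}$$

#### Current-dipole moment

We show that $\|T_\xi\|_\omega=O(\omega^{-1/4})$ and
$$\omega^{3/2}H^\xi_{\rm uc,d}\to C_\xi:=\frac1{\sqrt2}\Big(\sum_{v\ne o}\frac{\bar\rho_v\Delta_v^2}{\gamma_v}+\int\frac{\rho\,dQ}{2\gamma}\Big). \tag{14}$$
By coercivity and Eq. (6) we may take $g=0$. We regard $\sigma$ as given data in the equation $B(T,\varphi)=-\int\sigma\varphi'dx$.

*Constant coefficients.* Suppose first that $d$ and $\rho$ are constant on each segment. On a segment $[0,l]$ the equation is $-aT''+aq^2T=\sigma'$. Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_1$ is affine and $\sigma_0(0)=\sigma_0(l)=0$. Extend $\sigma_0$ by zero to $\mathbb R$ and put
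$$G(x)=\frac{e^{-q|x|}}{2q},\qquad P=\frac{G'*\sigma_0}{a},\qquad\text{so that}\quad aP'+\sigma_0=q^2G*\sigma_0.$$
Then $P+\sigma_1'/(aq^2)$ is a particular solution. As $G'$ is odd and $\sigma_0$ is uniformly continuous, $\sup|P|=o(\omega^{-1/2})$. As $\sigma_0$ vanishes at the ends, $aP'+\sigma_0=o(1)$ there.

The rest of $T$ is a combination of $e^{-qx}$ and $e^{-q(l-x)}$. With $M=\max_v|T(v)|$, it follows that at each end $v$
$$(aT'+\sigma)(v)=\sigma(v)-\gamma\sqrt{j\omega}\,T(v)+o(1)+o(M).$$
Summed over the segments at $v$, the left side is zero for $v\ne o$ and equals $j\omega A_sT(o)$ at the soma. Hence $M=O(\omega^{-1/2})$ and
$$T(v)=\frac{\Delta_v+o(1)}{\gamma_v\sqrt{j\omega}}\quad(v\ne o),\qquad T(o)=O(\omega^{-1}).$$

By Eq. (11), the exponential layers contribute the vertex sum in Eq. (14). Their $L^1$ norms are $O(\omega^{-1})$, so their cross terms with $P$ are $o(\omega^{-3/2})$. The constant $\sigma_1'/(aq^2)=O(\omega^{-1})$ is also negligible.

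It remains to compute the norm of $P$. Let $\Omega(h)=\int_{\mathbb R}|\sigma_0(x+h)-\sigma_0(x)|^2dx$. The affine correction and the two ends change this integral by $o(|h|)$. Thus $\Omega(h)/|h|$ is bounded and tends to $Q([0,l])$ as $h\to0$.

Let $w$ be the inverse Fourier transform of $1/(1+\eta^4)$. Its second derivative is even, decays exponentially and has integral zero. Also $\int|t|w''(t)\,dt=2w(0)=1/\sqrt2$. With $\kappa=|q|$, Plancherel's theorem and dominated convergence give
$$\int_{\mathbb R}|P|^2dx=\frac1{2\pi a^2}\int\frac{\eta^2|\hat\sigma_0|^2}{\eta^4+\kappa^4}\,d\eta
=\frac1{2a^2\kappa}\int w''(\kappa h)\Omega(h)\,dh=\frac{Q([0,l])+o(1)}{2\sqrt2\,a^2\kappa^3}.$$
Outside $[0,l]$, $P$ is an exponential of amplitude $o(\omega^{-1/2})$ and contributes $o(\omega^{-3/2})$. Since $\pi d/(a^2\kappa^3)=1/(\gamma\omega^{3/2})$, Eq. (14) follows.

Similarly, $\eta^4/(\eta^4+\kappa^4)\lesssim\kappa\int_0^{1/\kappa}|e^{j\eta h}-1|^2dh$ gives $\int|P'|^2dx=O(1/\kappa)$. Together with the bounds on the layers, this proves $\|T\|_\omega=O(\omega^{-1/4})$.

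*Variable coefficients.* Approximate $d$ and $\rho$ uniformly within $\varepsilon$ by step functions, keeping $\sigma$ fixed. The added vertices have $\Delta_v=0$. If $\tilde T$ is the resulting solution, coercivity of the two forms gives
$$\|T-\tilde T\|_\omega\lesssim\varepsilon\min(\|T\|_\omega,\|\tilde T\|_\omega).$$
One fixed $\varepsilon$ shows that $\|T\|_\omega=O(\omega^{-1/4})$. Then $\|T-\tilde T\|\lesssim\varepsilon\omega^{-3/4}$ with a constant independent of $\varepsilon$. Letting $\omega\to\infty$ and then $\varepsilon\to0$ proves Eq. (14).

*Correlated input.* Since $\|T_\xi\|_\omega\to0$, Eq. (3) gives, for general $g$,
$$j\omega\int\varphi T_\xi\,dm\to-E(\xi,\varphi)\qquad(\varphi\in\mathcal D). \tag{15}$$
The functions $\omega^{3/4}T_\xi$ are bounded in $L^2(m)$, and by Eq. (15) they tend weakly to zero. Thus $H^\xi_{\rm c}=o(\omega^{-3/2})$.

### E. Comb-shaped dendrites

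The following dendrite will be used to build prescribed spectra. It is modeled on a string of point masses [7], with brushes in place of the masses. Put
$$\lambda_k=4^k,\qquad f_k(\omega)=\min(1,\lambda_k^2/\omega^2).$$
Let $S$ be an infinite set of non-negative integers with least element $k_0$, and let $k^+$ be the successor of $k$ in $S$. Sums in this subsection run over $S$. Suppose that $G_k>0$ and $w_k=G_k/\lambda_k$ satisfy
$$2^kG_k\text{ is non-decreasing},\qquad\sum G_k=\infty,\qquad\sum w_k\le2w_{k_0}. \tag{16}$$
Define $Y_k=\sum_{i\le k}G_i$ and $M_k=Y_k^2/(\lambda_kG_k)$.

The *comb* has a backbone $0\le y\le1/G_{k_0}$, attached to the soma at $y=0$. At $y=1/Y_k$ it carries *brush* $k$. This consists of finitely many equal cylinders, with length and diameter $d_k$ and total area $M_k$. By using enough cylinders we arrange that
$$d_k\le1/\lambda_k,\qquad 4d_k^2\lambda_k^2w_k\le w_{k^+}.$$
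Between brushes $k^+$ and $k$ the backbone has a constant diameter, at most one. We take it so small that this piece has area at most $w_{k^+}$ and length at most $2^{-k}$.

A brush cylinder clamped at its base has lowest eigenvalue $\pi^2/(16d_k)$. On brush $k$ we therefore have
$$\|u-u(\text{base})\|_{\rm brush}\le2d_k\|Lu\|_{\rm brush}. \tag{17}$$
For $i\le k$, Eq. (16) gives $G_i/\sqrt{\lambda_kG_k}\le2^{-(k-i)/2}\sqrt{w_i}$. By Young's convolution inequality,
$$\sum_{k>n}M_k\Big(1-\frac{Y_n}{Y_k}\Big)^2\le\sum_{k>n}\Big(\sum_{n<i\le k}2^{-(k-i)/2}\sqrt{w_i}\Big)^2\le12\sum_{i>n}w_i. \tag{18}$$
Taking $n=-1$, so that $Y_n=0$, shows that the comb has area $\lesssim w_{k_0}$. Brush $k_0$ has area exactly $w_{k_0}$.

We now estimate $N(u)=\|u\|^2_{\rm comb}+\omega^{-2}\|Lu\|^2_{\rm comb}$, where the soma is excluded. All constants are absolute and all $\omega>0$ are allowed.

*Upper bound.* If $\omega<\lambda_{k_0}$, take $u=1$. Otherwise choose $n\in S$ with $\lambda_n\le\omega<\lambda_{n^+}$. Take $u=(1-Y_ny)_+$ on the backbone, and continue it as a constant on every brush except brush $n$. On brush $n$, take the solution of $Lu=-Y_n/M_n$ with sealed ends and value zero at the base. Kirchhoff's law then holds at that base.

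Now $\|Lu\|^2_{\rm comb}=Y_n^2/M_n=\lambda_n^2w_n$. Equations (17) and (18) and the choice of diameters give $\|u\|^2_{\rm comb}\lesssim\sum_{i>n}w_i$. In both cases,
$$u(o)=1,\qquad N(u)\lesssim\sum w_kf_k(\omega). \tag{19}$$

*Lower bound.* Let $u\in D(L)$. Take $\varphi=y$ on the backbone, constant on each brush, and zero off the comb. The identity $E(u,\varphi)=\int\varphi Lu\,dm$ bounds the change of $u$ along the backbone by a constant times $G_{k_0}^{-1}w_{k_0}^{1/2}\|Lu\|_{\rm comb}$. Combining this with Eq. (17) on brush $k_0$ gives
$$w_{k_0}^{1/2}|u(o)|\lesssim\|u\|_{\rm comb}+\lambda_{k_0}^{-1}\|Lu\|_{\rm comb}.$$
Therefore
$$N(u)\gtrsim w_{k_0}f_{k_0}(\omega)\,|u(o)|^2. \tag{20}$$
If a further stick is attached at the far end of the backbone and counted as part of the comb, the same argument gives Eq. (20) with a different positive constant.

## III. Results

### A. Power laws for finite trees

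**Theorem 1.** *Consider a finite tree with regular data in the sense of Sec. II D, and any $\rho_s\ge0$. The PSD transfer functions have the asymptotics below. An entry $A\omega^{-\alpha}$ means that $\omega^\alpha H\to A$, where $A$ may be zero.*

| | $H_{\rm uc,d}$ | $H_{\rm uc,s}$ | $H_{\rm c}$ |
|---|---|---|---|
| Soma current | $\dfrac{\bar\rho_o\gamma_o}{\sqrt2}\,\omega^{-1/2}$ | $\dfrac{\rho_s\gamma_o^2}{A_s}\,\omega^{-1}$ | $(\bar\rho_o-\rho_s)^2\gamma_o^2\,\omega^{-1}$ |
| Dipole moment, or weight $\xi$ | $C_\xi\,\omega^{-3/2}$ | $\dfrac{\rho_s\Delta_o^2}{A_s}\,\omega^{-2}$ | $\big[(\rho_s-\bar\rho_o)\Delta_o-E(\xi,\rho_{\rm d})\big]^2\omega^{-2}$ $(*)$ |
| Soma potential | $\dfrac{\bar\rho_o\gamma_o}{\sqrt2A_s^2}\,\omega^{-5/2}$ | $\dfrac{\rho_s}{A_s}\,\omega^{-2}$ | $\rho_s^2\,\omega^{-2}$; if $\rho_s=0$, $\dfrac{\bar\rho_o^2\gamma_o^2}{A_s^2}\,\omega^{-3}$ |

*Here $C_\xi$ is given by Eq. (14). Entry $(*)$ assumes that the dendritic density extends to a function $\rho_{\rm d}\in\mathcal D$. Without that assumption it is $o(\omega^{-3/2})$.*

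*Under (U), in particular,*
$$H^I\sim\frac{(1-c)\bar\rho_o\gamma_o}{\sqrt{2\omega}},\qquad
H^\xi=\frac{(1-c)C_\xi+o(1)}{\omega^{3/2}},\qquad
H^V\sim\frac{(1-c)\rho_s/A_s+c\rho_s^2}{\omega^2}.$$

*Proof.* The first and last rows, and the middle entry of the second row, follow by inserting Eq. (12) into Eq. (13). The first entry of the second row is Eq. (14). For $(*)$, write $\rho=\rho_{\rm d}+(\rho_s-\bar\rho_o)1_o$ and use Eqs. (13) and (15). The general bound was proved after Eq. (15). ∎

For a single uniform stick, the table reduces to Table II of [3].

Suppose that (U) holds, $\rho$ is piecewise continuous, and $d>0$ and $\vec r\,'$ are $C^1$ on each closed segment. Then $Q=0$, and the dipole amplitude is a sum over tips, branch points, kinks and diameter steps. Each contributes through the vector
$$\vec\Delta_v=\sum_e a_e(v)\,\vec r_e^{\;\prime}(v).$$
This vector is non-zero at a tip. Hence Eq. (1) holds for $(H^I,H^{\vec p},H^V)$ on every such tree.

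The weight $\xi$ can also be the lead field of an electrode in an ohmic medium. Suppose this field is smooth near the cell and has a non-zero derivative along the dendrite at some tip. Then the cell's extracellular potential has exponent $3/2$ as well. No far-field approximation is needed, although the soma is still treated as a point.

### B. Power laws for rough dendrites

Now let the tree be finite, with $d$ measurable and between two positive constants. We use the resistance coordinate and continue functions past the ends of each segment by the method of images (see [16]). With $y$ measured from a vertex of degree $n$, put
$$\xi_e(-y)=\frac2n\sum_{e'}\xi_{e'}(y)-\xi_e(y)\quad(v\ne o),\qquad \xi_e(-y)=2\xi(o)-\xi_e(y)\quad(v=o).$$
For $h$ smaller than every segment resistance, define
$$D_\xi(h)=\sup_{0<t\le h}\sum_e\int_e|\delta_t^2\xi_e|^2dy,\qquad\delta_t^2\xi(y)=\xi(y+t)-2\xi(y)+\xi(y-t).$$

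**Theorem 2.** *For such a tree, under (U), every real $\xi\in L^2(m)$ satisfies*
$$H^\xi(\omega)\asymp D_\xi(\omega^{-1/2}).$$
*In particular $H^I\asymp\omega^{-1/2}$ always holds, whereas $H^p\asymp\omega^{-3/2}$ holds if and only if $D_z(h)\asymp h^3$.*

*Proof.* We adapt the classical comparison of $K$-functionals with moduli of smoothness [14]. On the dendrites, $dm=\gamma^2dy$ and $Lu=-\gamma^{-2}u_{yy}$. By Eq. (2), $\|Lu\|^2\asymp\sum_e\int_e|u_{yy}|^2dy$.

The continuation is bounded in $L^2$. For $u\in D(L)$ it preserves the value and first derivative at each end. Hence
$$D_\xi(h)\lesssim\|\xi-u\|^2+h^4\|Lu\|^2,$$
and Eq. (5) gives $D_\xi(\omega^{-1/2})\lesssim F_\xi(\omega)$.

Conversely, let $u_e$ be the convolution of the continued $\xi_e$ with $h^{-1}(1-|t|/h)_+$. At a vertex $v\ne o$, the sum $\xi_e(t)+\xi_e(-t)$ is independent of $e$, and $\sum_e[\xi_e(t)-\xi_e(-t)]=0$. So $u$ is continuous at $v$ and obeys Kirchhoff's law. At the soma, $u_e(0)=\xi(o)$. Thus $u\in D(L)$, and
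$$u_{yy}=h^{-2}\delta_h^2\xi,\qquad u-\xi=\frac1h\int_0^h(1-t/h)\,\delta_t^2\xi\,dt.$$
Taking $h=\omega^{-1/2}$ gives $F_\xi(\omega)\lesssim D_\xi(h)$, and Eq. (7) completes the comparison. Finally, $D_{1_o}(h)=4nh$, where $n$ is the degree of $o$. ∎

The dipole law can fail even for a straight stick of almost constant diameter. Take resistance $\pi/2$, fix $0<s<1/2$ and a small $\varepsilon>0$, and let
$$a(y)=1+\varepsilon\sum_{k\ge0}3^{-ks}\cos(3^ky),\qquad z=y+\varepsilon\sum_{k\ge0}3^{-k(1+s)}\sin(3^ky).$$
The sines are orthogonal and unchanged by the continuation. The squared norm of the second difference of the series is therefore
$$4\pi\varepsilon^2\sum_k3^{-2k(1+s)}\sin^4(3^kt/2)\asymp t^{2+2s}.$$
For the term $y$ it is only $O(t^3)$. Hence $H^p\asymp\omega^{-1-s}$. Every exponent in $(1,3/2)$ thus arises from a uniformly small change in the diameter of the ball and stick neuron.

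### C. Power laws for highly branched trees

Consider a finite or infinite tree of straight cylinders with lengths $l_e$ and diameters $d_e$, each finitely many segments from the soma. We call it *non-degenerate* if there is a constant $\Lambda\ge1$ such that, at every vertex $v\ne o$:

- at most $\Lambda$ segments meet;
- their lengths agree within a factor $\Lambda$, and so do their diameters;
- $|\vec\Delta_v|\ge\Lambda^{-1}\max_{e\ni v} d_e^2$.

**Theorem 3.** *For a non-degenerate tree under (U), and for all $\omega>2g_0$,*
$$\int_\omega^\infty H^{\vec p}(\omega')\,d\omega'\asymp\mathcal V(\omega):=\sum_e d_e^2\min\big(l_e,\sqrt{d_e/\omega}\big). \tag{21}$$
*The constants depend only on $\Lambda$ and on the constants in Eq. (7). Moreover, $H^{\vec p}\asymp\omega^{-3/2}$ if and only if $\sum_ed_e^{5/2}<\infty$.*

*Suppose in addition that the tree has one stem and is self-similar: every segment has $N\ge2$ daughters, with diameter ratios $\delta_i$ and length ratios $\ell_i$, where $\ell_i^2<\delta_i$. Let $s>0$ solve $\sum_i\delta_i^{2+s}\ell_i^{1-2s}=1$. Then*
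$$H^{\vec p}\asymp\begin{cases}\omega^{-3/2},&\sum_i\delta_i^{5/2}<1,\\ \omega^{-3/2}\log\omega,&\sum_i\delta_i^{5/2}=1,\\ \omega^{-1-s}\quad(s<1/2),&\sum_i\delta_i^{5/2}>1.\end{cases}$$

Equation (21) says that the dipole power above $\omega$ is comparable to the volume lying within one frequency-dependent length constant of a segment end.

*Proof.* Let $F$ be the sum of $F_z$ over the three coordinates.

For the upper bound, drop the somatic term and the continuity conditions in Eq. (10), and maximize on each segment separately. With $\kappa=2\sqrt{\omega/d}$, the maximum on a segment is
$$\frac{2\sigma^2}{a\kappa}\tanh\frac{\kappa l}2\le\frac{\sigma^2}a\min\big(l,\sqrt{d/\omega}\big).$$
The three values of $\sigma^2$ sum to $a^2$, so $\int_\omega^\infty F\lesssim\mathcal V(\omega)$.

For the lower bound, let $v$ be the distal vertex of $e$ and put $h_e=\min(l_e,\sqrt{d_e/\omega})/(2\Lambda)$. Let $\varphi_e=\chi(\operatorname{dist}(\cdot,v)/h_e)$, where $\chi$ is smooth, equals one near zero, and is supported in $[0,1)$. These functions lie in $D(L)$ and have disjoint supports. They satisfy
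$$\langle z,L\varphi_e\rangle=-\Delta_v,\qquad\|L\varphi_e\|^2+\omega^2\|\varphi_e\|^2\lesssim d_e^3/h_e^3.$$
Equation (8) and non-degeneracy give $F\gtrsim\sum_ed_eh_e^3$. Integrating the term for $e$ over frequencies above $\max(\omega,d_e/l_e^2)$ gives $\int_\omega^\infty F\gtrsim\mathcal V(\omega)$. With Eq. (7), this proves Eq. (21).

Write $R(\omega)=\int_\omega^\infty F$. Since $F$ decreases, for $K>1$ we have
$$\frac{R(\omega)-R(K\omega)}{K\omega}\le F(\omega)\le\frac{2R(\omega/2)}\omega .$$
If $R\asymp\omega^{-b}$ or $R\asymp\omega^{-b}\log\omega$ with $b>0$, a large fixed $K$ therefore gives $F\asymp R/\omega$. As $\sqrt\omega\,\mathcal V(\omega)$ increases to $\sum_ed_e^{5/2}$, the criterion for the $3/2$ law follows.

In the self-similar case, put $\tau_i=\ell_i^2/\delta_i<1$. Finite volume means $\sum_i\delta_i^2\ell_i<1$, so $s$ exists and is unique. The numbers $p_i=\delta_i^2\ell_i\tau_i^{-s}$ sum to one. Let $p_e$ and $\tau_e$ be the products of these ratios along the path to $e$. Then
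$$\mathcal V(\omega)\asymp\sum_ep_e\tau_e^s\min\big(1,(\omega\tau_e)^{-1/2}\big).$$

Put $\theta=\min_i\tau_i$. For each $n\ge0$, every infinite outward path from the soma contains at least one, and boundedly many, segments with $\theta^{n+1}<\tau_e\le\theta^n$. Choosing a path at random with probabilities $p_i$ shows that the sum of $p_e$ over all such segments is $\asymp1$. Hence
$$\mathcal V(\omega)\asymp\sum_{n\ge0}\theta^{ns}\min\big(1,(\omega\theta^n)^{-1/2}\big).$$
This is of order $\omega^{-1/2}$, $\omega^{-1/2}\log\omega$ or $\omega^{-s}$ according as $s>1/2$, $s=1/2$ or $s<1/2$. These cases correspond to $\sum_i\delta_i^{5/2}$ being less than, equal to or greater than one. ∎

Self-similar trees in this class that obey Rall's rule $\sum_i\delta_i^{3/2}=1$ keep the exponent $3/2$. Those obeying the cubic rule $\sum_i\delta_i^3=1$ do not. For example, symmetric bifurcation with $\delta=2^{-1/3}$ and $\ell=1/2$ gives the exponent $7/5$.

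### D. All possible high-frequency spectra

Call a positive function $\Phi$ on $[1,\infty)$ *admissible* if it is non-increasing, tends to zero, and has $\omega^2\Phi(\omega)$ non-decreasing.

**Theorem 4.** *Consider the neurons of Sec. II A under (U), with a coordinate $z$ that is not constant on the cell.*

*(i) Every such neuron satisfies*
$$H^I\asymp\Phi_I,\qquad H^p\asymp\Phi_p,\qquad H^V\asymp\omega^{-2} \tag{22}$$
*for some admissible functions with*
$$\int_1^\infty\Phi_I\,d\omega=\infty,\qquad\int_1^\infty\Phi_p\,d\omega<\infty. \tag{23}$$

*(ii) Conversely, for every admissible pair satisfying Eq. (23) there is a neuron, with infinitely many branches, for which Eq. (22) holds. The same morphology works for all permitted $g$, $\rho$ and $c$.*

*(iii) The triples of exponents $\alpha=-\lim_{\omega\to\infty}\log H/\log\omega$, taken over the neurons for which these limits exist, form exactly the set*
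$$0\le\alpha^I\le1,\qquad1\le\alpha^p\le2,\qquad\alpha^V=2.$$

*Proof of (i).* The kernel of $L$ consists of the constants. By Eq. (5), $F_{1_o}$ and $F_z$ are therefore admissible. We have $z\in\mathcal D$, while $1_o\notin\mathcal D$ because it is discontinuous along the first branch. Equations (7) and (9) give the claims for $H^I$ and $H^p$.

Since $\|T_I\|\to0$, Eq. (4) gives $\|T_V\|^2\sim1/(A_s\omega^2)$. Under (U), $H^V\asymp\|T_V\|^2$, as in Sec. II C.

*Proof of (ii). Step 1: discretization.* Every admissible $\Phi$ satisfies
$$\Phi(\omega)\asymp\sum_{k\ge0}\mu_kf_k(\omega)\quad(\omega\ge1),\qquad\mu_k\ge0,\quad\sum_k\mu_k<\infty. \tag{24}$$
This is a standard property of quasi-concave functions [13], and we recall the argument.

Put $\phi(t)=t\,\Phi(\max(1,\sqrt t))$ and $\tilde\phi(t)=\inf_{b>0}(1+t/b)\phi(b)$. Then $\tilde\phi$ is concave and $\phi\le\tilde\phi\le2\phi$. It vanishes at zero with finite slope, and its slope tends to zero at infinity. Thus $\tilde\phi(t)=\int\min(t,b)\,d\nu(b)$ for a finite measure $\nu$. Equation (24) follows with $\mu_0=\int_{(0,1]}b\,d\nu$ and $\mu_k=\nu((16^{k-1},16^k])$ for $k\ge1$.

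With $t_k=\lambda_k\mu_k$, Eq. (24) gives $\int_1^\infty\Phi\asymp\sum_kt_k$.

*Step 2: the soma current.* Apply Step 1 to $\Phi_I$, so that $\sum t_k=\infty$. Call $i$ a *record* if $t_i>0$ and $2^it_i\ge2^nt_n$ for all $n<i$. If $i$ is the last record not exceeding $k$, then $t_k\le2^{i-k}t_i$. The sum of $t_i$ over records therefore diverges, and so $2^it_i\to\infty$ along the records.

For each $k$ with $\mu_k>0$, attach to the soma a comb with
$$S=\{k\}\cup\{\text{records }i\ge i_k\},\qquad G_k=t_k,\qquad G_i=2^{-k}t_i\quad(i\ge i_k).$$
For sufficiently large $i_k>k$, Eq. (16) holds, with $w_k=\mu_k$ and $w_i=2^{-k}\mu_i$. Lay all combs in the plane $z=0$. Their total area is $\lesssim\sum\mu_k$, and their diameters and extents are uniformly bounded. Their total volume is therefore finite.

At the far end of the backbone of the first comb, attach the stick constructed in Step 3.

For the upper bound, use the function from Eq. (19) on each comb. It equals one on all but finitely many combs. For large $\omega$ it vanishes where the stick is attached, and we continue it by zero along the stick. The resulting function is non-constant on only finitely many branches, and integration by parts shows that it lies in $D(L)$. By Eqs. (2) and (5),
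$$F_{1_o}\lesssim\sum_k\big(\mu_kf_k+2^{-k}\Phi_I\big)\lesssim\Phi_I.$$

For the lower bound, sum Eq. (20) over the combs. The stick changes the constant for only one of them. As $\Phi_I$ is bounded,
$$F_{1_o}\gtrsim\min_{b}\big(A_s|1-b|^2+|b|^2\Phi_I\big)\gtrsim\Phi_I.$$

*Step 3: the dipole moment.* Now let $\mu_k$ and $t_k$ be the coefficients of $\Phi_p$, so that $\sum t_k<\infty$. For each $k$ with $t_k>0$, take $n_k=\lceil2^kt_k\rceil$ intervals of length $2^{-k}$. Placed end to end, they form a stick of length at most $2+\sum t_k$. Give it diameter one.

Fix a smooth real $\beta\not\equiv0$, supported in $(0,1)$, with $|\beta'|\le1/2$. On an interval of level $k$ starting at $x_0$, prescribe
$$z(x)=\varepsilon_k2^{-k}\beta\big(2^k(x-x_0)\big),\qquad\varepsilon_k^2=2^kt_k/n_k\le1.$$
The horizontal coordinate $\int\sqrt{1-z'^2}\,dx$ makes $x$ the arc length.

Let $z_k$ be the sum of the bumps of level $k$. By scaling, $\|z_k\|^2\asymp\mu_k$ and $\|Lz_k\|^2\asymp\lambda_k^2\mu_k$. Taking $u=\sum_{\lambda_k\le\omega}z_k$ in Eq. (5) gives $F_z\lesssim\sum\mu_kf_k$.

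Each single bump $\varphi$ of level $k$ satisfies $\langle z,L\varphi\rangle=E(\varphi)\asymp\lambda_k\|\varphi\|^2$ and $\|L\varphi\|\asymp\lambda_k\|\varphi\|$. Using all the bumps in Eq. (8) gives $F_z\gtrsim\sum\mu_kf_k$. Thus $F_z\asymp\Phi_p$, and Eq. (7) completes the proof of (ii).

*Proof of (iii).* Admissibility confines $\alpha^I$ and $\alpha^p$ to $[0,2]$, and Eq. (23) forces $\alpha^I\le1\le\alpha^p$. Conversely, apply (ii) to pure powers when $0<\alpha^I\le1$ and $1<\alpha^p\le2$. For the remaining endpoints use $\Phi_I=(1+\log\omega)^{-1}$ and $\Phi_p=\omega^{-1}(2+\log\omega)^{-2}$. ∎

## IV. Discussion

### A. Summary of main findings

Under (U), the three exponents in Eq. (1) have different degrees of generality.

- The exponent $2$ of the soma potential holds for every neuron considered here.
- The exponent $1/2$ of the soma current holds for all finite trees with diameters between positive constants, however rough.
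- The exponent $3/2$ of the vector dipole holds for regular finite trees, where its amplitude comes from the vertices and from the quadratic variation of the projected cross-section. Stronger roughness or sufficiently abundant fine branching lowers it.

Theorem 4 shows that, up to constant factors, admissibility and Eq. (23) are the only general constraints on the soma current and a dipole component.

### B. Comparison with simulations and recordings

For a reconstructed pyramidal cell, Pettersen et al. [3] found a dipole slope of about $1.25$ at $1000$ Hz. By Theorem 1, the asymptotic exponent of a finite piecewise smooth cable model is $3/2$, provided some tip is not perpendicular to the measured direction. Equation (21), which also holds at finite frequencies, suggests how many short segments can delay the approach to this limit. We have not tested that explanation on their cell.

An input spectrum proportional to $1/f^\beta$ adds $\beta$ to each exponent. The ordering $\alpha^I\le\alpha^p\le\alpha^V$ and the bound $\alpha^V-\alpha^p\le1$ are therefore independent of both the morphology and $\beta$. They are asymptotic statements and need not hold for slopes fitted over a limited band.

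### C. Scope of the model

All results concern the linear, one-dimensional cable equation with an isopotential point soma. Real cells depart from this description at sufficiently high frequencies. The neurons in Theorem 4(ii) have arbitrarily thin branches and ignore steric constraints, so they establish the limits of the theory and are not proposed as anatomy. The converse in Theorem 4 prescribes one dipole component. For the full vector, part (i) applies by summation, but we have not proved a converse.
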